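# Tracing the Minimax Fairness Tradeoff Curve: Algorithms and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The tradeoff curve of minimax group fairness records, for each cap $\gamma$ on the errors of $K$ groups, the least overall error of a randomized model that respects the cap. We determine the worst-case cost of finding $\epsilon$-approximate models for all caps at once, for $\epsilon\le 1/400$.

For binary classes of VC dimension $d\ge6$ and $K\ge4$ groups that can be sampled adaptively, the sample complexity at constant confidence is
$$\tilde\Theta\left(\frac{K+d\,\min\{K,\epsilon^{-1/2}\}}{\epsilon^2}\right).$$
The lower bound holds for linear classifiers, even if the learner may output any predictor that does not see group membership.

On a fixed data set with bounded losses and $K\ge2$ groups, algorithms that output mixtures of the answers of a weighted empirical risk minimization oracle need
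$$\Theta\left(\epsilon^{-5/2}\ln(1+K\epsilon^2)\right)$$
calls. This bound is tight up to absolute constants. It does not charge for computation between calls.

## 1 Introduction

A practitioner who cares about the worst-off group rarely knows in advance how much overall accuracy to give up for it. Diana, Gill, Kearns, Kenthapadi and Roth [1] therefore minimize overall error subject to a cap $\gamma$ on every group's error, and repeat the computation for many caps. The result is a curve, with a randomized model behind each point, from which a decision maker can choose.

Their analysis gives two resource bounds. Their relaxed algorithm makes $\frac1{4\epsilon^2}(\epsilon^{-2}+2K)^2$ calls to an unconstrained learning oracle for each point. Their generalization theorem asks for $\tilde O(d/\epsilon^2)$ examples from each group, or $\tilde O(dK/\epsilon^2)$ in all.

For the minimax endpoint alone, the sample bound is now known to be loose: adaptive sampling reduces it to $\tilde\Theta((d+K)/\epsilon^2)$ [5]. Since the curve is one-dimensional and convex, one might hope that it costs little more than its endpoint. We show that this is false, and determine how far both bounds can be improved.

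Our contributions, for $\epsilon\le1/400$, are the following.

1. **A sample lower bound (Theorem 3).** For halfspaces in dimension $d\ge6$ and $K\ge4$ groups, learning the curve with predictors that do not see group membership takes $\Omega((K+d\min\{K,\epsilon^{-1/2}\})/\epsilon^2)$ examples, even with adaptive sampling. When $K\le\epsilon^{-1/2}$, the bound of [1] is therefore optimal up to logarithms, and the gain from adaptivity disappears.

2. **A matching learner (Theorem 1).** An oracle-efficient algorithm attains this rate, up to logarithms, for every VC class. The extra cost of the curve falls only on the term involving $d$.

3. **An oracle lower bound (Theorem 4).** For $K\ge2$ there are classification problems whose curve cannot be approximated by mixing fewer than $\Omega(\epsilon^{-5/2}\ln(1+K\epsilon^2))$ base models in total.

4. **A matching reduction (Theorem 2).** For losses in $[0,1]$, a deterministic algorithm traces the curve with that many calls, up to a constant factor. Its sample weights are nonnegative. For $K\le\epsilon^{-2}$ the count is $\Theta(K/\sqrt\epsilon)$, with no logarithm. We do not analyze its running time.

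### 1.1 Related Work

Minimax group fairness was proposed by Martinez et al. [2]. The game-based reductions of [1], and ours, follow the approach of Agarwal et al. [3].

Learning one minimax model by adaptive sampling is known as multi-distribution learning [4]. Its sample complexity was settled by Zhang et al. [5] and, up to subpolynomial factors, by Peng [6]. From [5] we take the reuse of training examples, and the idea of controlling the regulator's largest weights through divergences between its iterates. Paying their bound at each of $\epsilon^{-1/2}$ points would cost $\tilde O((d+K)\epsilon^{-5/2})$ examples. We give a short analysis that needs only one fresh example per group per round, so that these examples can serve the whole curve. Fallah et al. [7] study the estimation of a different fairness-accuracy frontier, for linear regression with two groups.

It is classical that about $\epsilon^{-1/2}$ points approximate a bounded convex curve [8, 9, 10], and our Lemma 1 is a version of this fact. Those results count solved points, whereas we count the examples and base models needed to solve them. We borrow the word *portfolio* from [11].

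For a single game, Klein and Young [12] use support sizes in random games to prove an $\Omega(\epsilon^{-2}\ln K)$ lower bound when $K$ is at least a large power of $1/\epsilon$. Our Lemma 3 is a robust variant of their argument for the full parameter range. Reis and Rothvoss [13] use discrepancy theory to sparsify one explicitly given mixture to $O(\epsilon^{-2}\ln(2+K\epsilon^2))$ terms, which does not bound the calls needed to find it.

Our second algorithm descends from the center of gravity method and Grünbaum's inequality [14]. Its smoothed center is related to the padded centroids of Bubeck et al. [15], Hadwiger's integral for the Wills functional [16], and the Gibbs measures of Kalai and Vempala [17].

## 2 Framework and Preliminaries

Let $\mathcal D_0$ be the population's distribution over labeled examples, and let $\mathcal D_1,\dots,\mathcal D_K$ be those of the groups. Losses lie in $[0,1]$. For a model $h$ in a class $H$, let $\ell_k(h)$ be its expected loss on $\mathcal D_k$, and let $\ell(h)=(\ell_0(h),\dots,\ell_K(h))$. We extend $\ell$ linearly to the set $\Delta H$ of mixtures. We assume that the set of loss vectors is closed, so that minima are attained.

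Let $\mathrm{OPT}_1=\min_{p\in\Delta H}\max_{k\ge1}\ell_k(p)$. The *tradeoff curve* is
$$\mathrm{OPT}_2(\gamma)=\min\{\ell_0(p):\ p\in\Delta H,\ \ell_k(p)\le\gamma\text{ for all }k\ge1\},\qquad\gamma\ge\mathrm{OPT}_1 .$$
As in [1], a randomized model $f$ is an *$\epsilon$-approximate solution at $\gamma$* if
$$\ell_0(f)\le\mathrm{OPT}_2(\gamma)+\epsilon\qquad\text{and}\qquad\ell_k(f)\le\gamma+\epsilon\ \text{ for all }k\ge1.$$

**Definition 1 (Portfolio).** A finite set $P\subseteq H$ is an *$\epsilon$-portfolio* if $\Delta P$ contains an $\epsilon$-approximate solution at every $\gamma\ge\mathrm{OPT}_1$.

**Definition 2 (Curve learner).** Consider labels in $\{\pm1\}$ and the 0/1 loss. A *curve learner* adaptively requests independent examples from $\mathcal D_0,\dots,\mathcal D_K$ and outputs randomized classifiers $(f_\gamma)_\gamma$. These see only the feature vector and need not lie in $\Delta H$. With probability at least $3/4$, simultaneously for all $\gamma\ge\mathrm{OPT}_1$, the classifier $f_\gamma$ must be an $\epsilon$-approximate solution at $\gamma$.

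**Definition 3 (Oracle).** Given weighted examples, the oracle WERM$(H)$ returns a model in $H$ of least weighted loss.

On a fixed data set, each $\mathcal D_k$ is an empirical distribution. One call with nonnegative weights then minimizes $\langle\lambda,\ell(h)\rangle$ for any given $\lambda\ge0$.

Our upper bounds assume no relation among the $\mathcal D_k$. Groups may overlap, and caps on false positive rates are covered by taking $\mathcal D_k$ to be the distribution of group $k$'s negative examples. In our lower bounds the groups partition the population into equal parts.

Throughout, $0<\epsilon\le1/400$, and $\tilde O$ hides polylogarithmic factors in $d$, $K$ and $1/\epsilon$. We write $N=K+1$ and let $\Lambda$ be the probability simplex on $\{0,\dots,K\}$.

## 3 Two Player Game Formulation

We replace the curve by a list of games between a learner, who picks $h\in H$, and a regulator, who picks $\lambda\in\Lambda$. Set
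$$\eta=1/\lceil\sqrt{51/\epsilon}\,\rceil,\qquad\delta=\eta^2\le\epsilon/51,\qquad\mathcal Z=\{-1,-1+\eta,\dots,2\}.$$
Let $\theta(\lambda)=\sum_{k\ge1}\lambda_k$ be the weight placed on the groups. In game $z$ the regulator receives
$$G_{h,z}(\lambda)=\langle\lambda,\ell(h)\rangle-\tfrac12(\theta(\lambda)-z)^2 .$$
For $z\in[-1,2]$, this is concave in $\lambda$, with partial derivatives in $[-3,3]$. For $P\subseteq H$ define
$$G_{P,z}=\min_{h\in P}G_{h,z},\qquad\psi_P(z)=\max_{\lambda\in\Lambda}G_{P,z}(\lambda).$$
Each $G_{P,z}$ is concave and 3-Lipschitz with respect to $\|\cdot\|_1$. By the minimax theorem,
$$v_P(t):=\max_{\theta(\lambda)=t}\min_{h\in P}\langle\lambda,\ell(h)\rangle=\min_{p\in\Delta P}\Big[(1-t)\ell_0(p)+t\max_{k\ge1}\ell_k(p)\Big].$$
Thus $v_P$ is a minimum of lines with slopes in $[-1,1]$, and
$$\psi_P(z)=\max_{t\in[0,1]}\{v_P(t)-\tfrac12(t-z)^2\}.\tag{1}$$

**Lemma 1.** *If $P$ is finite and $\psi_P(z)\le\psi_H(z)+\alpha$ for all $z\in\mathcal Z$, then $P$ is an $(\alpha+\delta)$-portfolio.*

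*Proof.* By (1), $\psi_H$ is concave, being a partial maximum of a jointly concave function. Also $\psi_P(z)+z^2/2$ is convex, being a maximum of affine functions. So $\psi_P-\psi_H+z^2/2$ is convex. Interpolating between grid points gives $\psi_P-\psi_H\le\alpha+\eta^2/8$ on $[-1,2]$.

Fix $t\in[0,1]$ and a supergradient $s\in[-1,1]$ of $v_H$ at $t$. For $z=t-s$, the point $t$ attains the maximum defining $\psi_H(z)$. Hence $v_P(t)\le v_H(t)+\alpha+\delta$. For every $\gamma\ge\mathrm{OPT}_1$ and $\lambda\in\Lambda$, it follows that
$$\min_{h\in P}\langle\lambda,\ell(h)\rangle\le\lambda_0\,\mathrm{OPT}_2(\gamma)+\theta(\lambda)\gamma+\alpha+\delta .$$
The minimax theorem now gives the required mixture. ∎

Our first algorithm saves examples by playing all the games at once with exponential weights.

> **Algorithm 1: CurveLearn**
>
> The parameters are integers $T,n_0,n_1$. Keep one sequence of training examples from each $\mathcal D_k$, drawing each example when it is first needed.
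>
> 1. For each $z\in\mathcal Z$, let $\lambda^z_1$ be uniform.
> 2. For $t=1,\dots,T$:
>    - For each $z$, call the oracle to find $h^z_t$ minimizing $\sum_k\lambda^z_{t,k}\hat\ell_k(h)$. Here $\hat\ell_k$ is the error on the first $n_0+\lceil n_1\lambda^z_{t,k}\rceil$ training examples from $\mathcal D_k$.
>    - Draw one fresh *audit* example from each $\mathcal D_k$.
>    - For each $z$, form $\hat g^z_t$ from $\nabla G_{h^z_t,z}(\lambda^z_t)$ by replacing each $\ell_k(h^z_t)$ with the loss on audit example $k$. Set $\lambda^z_{t+1,k}\propto\lambda^z_{t,k}\exp(\delta\hat g^z_{t,k})$.
> 3. Let $P$ consist of all the $h_t^z$. From fresh examples, compute estimates $\tilde\ell_k(h)$ of accuracy $\delta$ for all $k$ and all $h\in P$.
> 4. For each $\gamma$, let $f_\gamma\in\Delta P$ minimize $\tilde\ell_0$ subject to $\tilde\ell_k\le\gamma+13\delta$ for all $k\ge1$. If this is infeasible, let $f_\gamma$ be arbitrary.

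Our second algorithm saves oracle calls by playing the games in order and keeping every model it finds. Its regulator uses a smoothed center of gravity.

Put $m=\delta^{-2}$. Let $\rho(u)=u\ln(e/u)$ for $0\le u\le1$, and $\rho(u)=1$ for $u\ge1$. For $x\in\mathbb R^N$ define
$$c(x,\lambda)=\sum_k\rho(m\lambda_k)-\pi\|x-m\lambda\|_2^2 .$$
Since $\rho$ is concave, the sum lies between $0$ and
$$R=N\rho(m/N)=\begin{cases}N&\text{if }N\le m,\\ m\ln(eN/m)&\text{if }N>m.\end{cases}$$
For a continuous concave function $F$ on $\Lambda$, let
$$U_F(x)=\max_{\lambda\in\Lambda}\{F(\lambda)+c(x,\lambda)\},\qquad Z(F)=\int_{\mathbb R^N}e^{U_F(x)}\,dx .$$
Write $\lambda_F(x)$ for the maximizer, which is unique. Let $W_F=\lambda_F(X)$, where $X$ has density $e^{U_F}/Z(F)$. The *center* of $F$ is $\mathbb EW_F\in\Lambda$. Finally, put $\beta=R/\delta$.

> **Algorithm 2: CurveSweep**
>
> 1. Let $P=\{h_0\}$, where $h_0$ minimizes overall error.
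> 2. For each $z\in\mathcal Z$ in increasing order, repeat:
>    - Let $\bar\lambda$ be the center of $\beta G_{P,z}$. Call the oracle to find $h$ minimizing $\langle\bar\lambda,\ell(h)\rangle$.
>    - If $G_{h,z}(\bar\lambda)\le\psi_P(z)-50\delta$, add $h$ to $P$. Otherwise leave game $z$.
> 3. Output $P$.

## 4 Theoretical Guarantees

### 4.1 CurveLearn

**Theorem 1.** *Every binary class of VC dimension $d\ge1$ has a curve learner that uses*
$$\tilde O\left(\frac{K+d\min\{K,\epsilon^{-1/2}\}}{\epsilon^2}\right)$$
*examples, makes $\tilde O(\epsilon^{-5/2})$ oracle calls, and outputs models in $\Delta H$.*

*Proof.* Suppose first that $H$ is finite. Set
$$b=\ln(300|H|),\quad n_1=\lceil b/\delta^2\rceil,\quad a=\ln(2N(n_1+1)),\quad n_0=\lceil a/\delta^2\rceil .$$
Let $T$ be the least power of two that is at least $8\delta^{-2}\ln(100N|\mathcal Z|)$.

**The learner nearly best responds.** Fix $h$. Let $\hat\ell_{k,n}(h)$ be its error on the first $n$ training examples from $\mathcal D_k$, and let
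$$Q_k=\max_{n_0\le n\le n_0+n_1}n\big(\hat\ell_{k,n}(h)-\ell_k(h)\big)^2.$$
Hoeffding's inequality gives $\Pr[Q_k>u]\le2(n_1+1)e^{-2u}$. Integrating, $\mathbb Ee^{(Q_k-a)_+}\le1+1/N$. The $Q_k$ are independent, so $\mathbb E\exp\sum_k(Q_k-a)_+\le e$. With probability at least $0.99$, therefore, $\sum_k(Q_k-a)_+\le b$ for every $h$.

On this event, take any $h$ and $\lambda$, and put $n(k)=n_0+\lceil n_1\lambda_k\rceil$. By $\sqrt{Q_k}\le\sqrt a+\sqrt{(Q_k-a)_+}$ and Cauchy–Schwarz,
$$\sum_k\lambda_k|\hat\ell_{k,n(k)}(h)-\ell_k(h)|\le\sqrt{a/n_0}+\Big(b\sum_k\frac{\lambda_k^2}{n(k)}\Big)^{1/2}\le2\delta .$$
So every $h^z_t$ is within $4\delta$ of a best response. From now on we condition on training sequences for which this event holds. The audit examples are independent of them.

**One step of the regulator.** Fix $z$ and drop it from the notation. Write $G=G_{H,z}$ and $G_t=G_{h_t,z}$. Then $G_t\ge G$ and $G_t(\lambda_t)\le G(\lambda_t)+4\delta$. The noise $\xi_t=\hat g_t-\nabla G_t(\lambda_t)$ lies in $[-1,1]^N$ and has mean zero given the past.

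For every $u\in\Lambda$, Hoeffding's lemma and the concavity of $G_t$ give
$$\begin{aligned}\mathrm{KL}(u\|\lambda_{t+1})-\mathrm{KL}(u\|\lambda_t)&\le\delta\langle\lambda_t-u,\hat g_t\rangle+5\delta^2\\&\le\delta\big[G(\lambda_t)-G_t(u)+9\delta+\langle\lambda_t-u,\xi_t\rangle\big].\end{aligned}\tag{2}$$

**Accuracy.** Sum (2) over $t$ and use $\mathrm{KL}(u\|\lambda_1)\le\ln N\le\delta^2T$. For every $u$,
$$\min_tG_t(u)\le\psi_H(z)+10\delta+\max_k\frac1T\sum_t\langle\lambda_t-e_k,\xi_t\rangle .$$
By Azuma's inequality, the last term exceeds $\delta$ with probability at most $Ne^{-T\delta^2/8}\le0.01/|\mathcal Z|$. So with probability at least $0.99$ we have $\psi_P\le\psi_H+11\delta$ on $\mathcal Z$, and $P$ is a $12\delta$-portfolio by Lemma 1.

Step 3 succeeds with probability $0.99$ using $O(N\delta^{-2}\ln(N|P|))$ examples. For every $\gamma\ge\mathrm{OPT}_1$, the program in step 4 is then feasible and returns a $14\delta$-approximate solution.

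**Number of examples.** We must bound $\sum_k\max_t\lambda_{t,k}$ in each game. Let $\Delta_t=\psi_H(z)-G(\lambda_t)\ge0$. Taking $u$ in (2) to be a maximizer of $G$ and summing gives
$$\delta\sum_t\mathbb E\Delta_t\le10\delta^2T.$$
Taking $u=\lambda_s$ and summing over $s\le t<s+r$ gives
$$\mathbb E\,\mathrm{KL}(\lambda_s\|\lambda_{s+r})\le r\delta(\mathbb E\Delta_s+9\delta).$$
Since $\|\sqrt u-\sqrt{u'}\|_2^2\le\mathrm{KL}(u\|u')$, for every lag $r$ we obtain
$$\frac1r\sum_{s=1}^{T-r}\mathbb E\big\|\sqrt{\lambda_{s+r}}-\sqrt{\lambda_s}\big\|_2^2\le19\delta^2T.\tag{3}$$

We now use dyadic chaining, as in the Rademacher–Menshov inequality. Any real sequence $x_1,\dots,x_T$ satisfies
$$\max_tx_t^2\le(1+\log_2T)\Big[\frac1T\sum_sx_s^2+\sum_{r=1,2,4,\dots,T/2}\frac1r\sum_{s=1}^{T-r}(x_{s+r}-x_s)^2\Big].$$
To see this, write $x_t$ as the overall average plus the successive differences between the averages of the dyadic blocks containing $t$. The difference at scale $r$ is $\pm\frac1{2r}$ times a sum of $r$ terms $x_{s+r}-x_s$. Two applications of Cauchy–Schwarz give the claim.

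Apply this to $x_t=\sqrt{\lambda_{t,k}}$, sum over $k$, and use (3):
$$\mathbb E\sum_k\max_t\lambda_{t,k}\le(1+\log_2T)(1+19\delta^2T\log_2T)=:B=\tilde O(1).$$
By Markov's inequality, with probability at least $0.99$ the number of training examples is at most
$$N(n_0+1)+n_1\sum_k\max_{z,t}\lambda^z_{t,k}\le N(n_0+1)+n_1\min\{N,100B|\mathcal Z|\}.$$
We abort if this budget is exceeded. Audits use $NT$ further examples. This proves the theorem for finite classes, with $b$ in place of $d$.

**VC classes.** Imagine a table of $n_*=\tilde O(d/\delta^2)$ independent examples from each $\mathcal D_k$. By uniform convergence, with probability $0.99$ every model's errors on the table are within $\delta$ of its true errors. By Sauer's lemma, $H$ has at most $(Nn_*+1)^d$ behaviors on the table.

Run the algorithm on the table's empirical distributions, with this number in place of $|H|$. To simulate a draw, choose a uniform index and request a real example only if that entry has not yet been revealed. The sample bound above still holds, now with $b=\tilde O(d)$.

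At cap $\gamma$, output $f_{\gamma+\delta}$. A true optimum at $\gamma$ is feasible on the table at $\gamma+\delta$, so the output is $16\delta$-approximate for the true distributions. The total failure probability is at most $0.05$, and the number of oracle calls is $T|\mathcal Z|$. ∎

### 4.2 CurveSweep

**Theorem 2.** *On any data set with $K\ge1$ groups and losses in $[0,1]$, CurveSweep returns an $\epsilon$-portfolio after $O(\epsilon^{-5/2}\ln(1+K\epsilon^2))$ oracle calls, all with nonnegative weights.*

We use the following properties of the center, which are proved in the Appendix.

**Lemma 2.** *Let $F$ and $F'$ be continuous and concave on $\Lambda$.*

- *(a) $F(\lambda)+c(x,\lambda)\le U_F(x)-\frac m2\|\lambda-\lambda_F(x)\|_1^2$ for all $x$ and $\lambda$.*
- *(b) $\ln Z(F')\ge\ln Z(F)+\mathbb E[(F'-F)(W_F)]$.*
- *(c) $\max F\le\ln Z(F)\le\max F+R(4+\ln(1+m))$.*
- *(d) $\mathbb EF(W_F)\ge\max F-4R$.*
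- *(e) $\Pr[\langle a,W_F-\mathbb EW_F\rangle\le3\delta\|a\|_\infty]\ge1/3$ for every $a\in\mathbb R^N$.*

*Proof of Theorem 2.* When the algorithm leaves game $z$,
$$\psi_H(z)\ge G_{H,z}(\bar\lambda)=G_{h,z}(\bar\lambda)>\psi_P(z)-50\delta.\tag{4}$$
Later additions only decrease $\psi_P$. By Lemma 1, the output is a $51\delta$-portfolio.

To count calls, we use the potential
$$\Phi=\ln Z(\beta G_{P,z})-\ln Z(\beta G_{H,z})\ge0 .$$

**Initial value.** At $z=-1$, the maximum in (1) is attained at $t=0$ for both $P$ and $H$, because $v_P$ and $v_H$ are 1-Lipschitz. Since $h_0\in P$, we get $\psi_P(-1)=\psi_H(-1)$. By (c), initially $\Phi\le R(4+\ln(1+m))=O(R/\eta)$.

**Adding a model lowers $\Phi$ by a constant.** Suppose $h$ is added. Let $F=\beta G_{P,z}$, $F'=\beta G_{P\cup\{h\},z}$ and $W=W_F$. By concavity and (e) with $a=\nabla G_{h,z}(\bar\lambda)$, with probability at least $1/3$,
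$$G_{h,z}(W)\le G_{h,z}(\bar\lambda)+9\delta\le\psi_P(z)-41\delta .$$
By (d) and Markov's inequality, $G_{P,z}(W)\ge\psi_P(z)-24\delta$ with probability at least $5/6$. Both hold with probability at least $1/6$.

Fix an $x$ for which both hold at $W=\lambda_F(x)$, and take any $\lambda\in\Lambda$.

- If $\|\lambda-W\|_1\le2\delta$, the Lipschitz bounds give $G_{P,z}(\lambda)-G_{h,z}(\lambda)\ge17\delta-12\delta$. So $F'(\lambda)\le F(\lambda)-5R\le F(\lambda)-2$.
- Otherwise, (a) and $F'\le F$ give $F'(\lambda)+c(x,\lambda)\le U_F(x)-2$.

Thus $U_{F'}(x)\le U_F(x)-2$ for such $x$, and $U_{F'}\le U_F$ everywhere. It follows that
$$Z(F')\le\big(1-\tfrac16(1-e^{-2})\big)Z(F)\le0.9\,Z(F).$$

**Moving to the next game raises $\Phi$ by at most $24R$.** Let $z'=z+\eta$. For both $P$ and $H$, passing from $z$ to $z'$ adds the same affine function $\eta(\theta(\lambda)-z)-\eta^2/2$ to the payoff.

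Let $\mu$ be the center of $\beta G_{H,z}$, let $\mu'$ be the center of $\beta G_{P,z'}$, and put $w=\theta(\mu')-\theta(\mu)$. Apply (b) to the pairs $(F,F')=(\beta G_{H,z},\beta G_{H,z'})$ and $(\beta G_{P,z'},\beta G_{P,z})$. This shows that $\Phi$ rises by at most $\beta\eta w$.

By (d) and Jensen's inequality, $\mu$ and $\mu'$ maximize $G_{H,z}$ and $G_{P,z'}$ to within $4\delta$. Together with (4), this gives
$$G_{P,z}(\mu)\ge\psi_P(z)-54\delta,\qquad G_{P,z}(\mu')\ge G_{P,z}(\mu)-4\delta-\eta w .$$
At the midpoint of $\mu$ and $\mu'$, the quadratic term makes $G_{P,z}$ exceed the average of these two values by at least $w^2/8$. The value there is at most $\psi_P(z)$, so
$$w^2/8\le56\eta^2+\eta w/2 .$$
Hence $w\le24\eta$, and the rise is at most $24\beta\eta^2=24R$.

**Total.** There are $3/\eta$ moves, so there are $O(R/\eta)$ additions. Only $|\mathcal Z|+1$ other calls are made. Finally, $R\le3m\ln(1+N/m)$, where $m=O(\epsilon^{-2})$ and $N/m\le K\epsilon^2$. ∎

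## 5 Lower Bounds

### 5.1 Samples

In our first construction, different groups take turns being worst off as the cap moves. Each holds an independent learning problem, which must be solved when its turn comes.

**Theorem 3.** *Let $d\ge6$ and $K\ge4$, and let $H$ be the homogeneous halfspaces in $\mathbb R^d$. Every curve learner for $H$ needs*
$$\Omega\left(\frac{K+d\min\{K,\epsilon^{-1/2}\}}{\epsilon^2}\right)$$
*examples in the worst case, even when $\mathcal D_0$ is the uniform mixture of the groups.*

*Proof.* Identify a randomized classifier with its mean prediction $f(x)\in[-1,1]$. Its error is $\frac12(1-\mathbb E[yf(x)])$. Set
$$\alpha=36\epsilon,\qquad M=\Big\lfloor\min\Big\{\frac K4,\frac1{12\sqrt\epsilon}\Big\}\Big\rfloor,\qquad s_j=\frac jM,\qquad d'=d-5 .$$

**The instance.** For $j\le M$ and $i\le d'$, let $x_{ji}=(e_i,1,j,j^2,0,0)\in\mathbb R^d$. Let $x_*$ and $x_\circ$ be the last two basis vectors.

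Fix hidden signs $\sigma_{ji}\in\{\pm1\}$. Group $j\le M$ is distributed as follows.

| Point | Probability | Mean label |
|---|---|---|
| $x_*$ | $1/3$ | $-s_j$ |
| $x_\circ$ | $1/3$ | $s_j^2/2$ |
| $x_{ji}$, for each $i\le d'$ | $1/(3d')$ | $\alpha\sigma_{ji}$ |

The other $K-M$ groups are concentrated on $(x_*,+1)$. Put $C_j(f)=\frac1{d'}\sum_i\sigma_{ji}f(x_{ji})$. Then for $j\le M$,
$$6\ell_j(f)=3+s_jf(x_*)-\tfrac12s_j^2f(x_\circ)-\alpha C_j(f).\tag{5}$$
The other groups have $6\ell_k(f)=3-3f(x_*)$. Averaging over groups gives
$$6\ell_0(f)=3-\kappa f(x_*)-\kappa'f(x_\circ)-\frac\alpha K\sum_{j\le M}C_j(f).\tag{6}$$
Since $M\le K/4$, we have $\kappa\ge\frac94-\frac14=2$ and $\kappa'\ge0$, and the last term has magnitude at most $\alpha/4$.

**A feasible model at each of $M$ caps.** Define $\gamma_j$ by $6\gamma_j=3+s_j^2/2-\alpha$. This cap does not depend on $\sigma$.

There is a linear function with value $\sigma_{ji}+2(j'-j)^2$ at every $x_{j'i}$, value $1$ at $x_\circ$, and either chosen sign at $x_*$. Mixing the two resulting halfspaces gives $p_j\in\Delta H$ with
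$$p_j(x_*)=s_j,\qquad p_j(x_\circ)=1,\qquad C_j(p_j)=1.$$
By (5), $\ell_j(p_j)=\gamma_j$. For any other $j'\le M$,
$$6\ell_{j'}(p_j)\le3+\tfrac12s_j^2-\tfrac12(s_j-s_{j'})^2+\alpha\le6\gamma_j,$$
because $1/(2M^2)\ge2\alpha$. The remaining groups have $6\ell_k(p_j)=3-3s_j\le6\gamma_j$. So $p_j$ is feasible at $\gamma_j$.

**Approximate solutions reveal the signs.** Let $f$ be any $\epsilon$-approximate solution at $\gamma_j$. Since $\ell_0(f)\le\ell_0(p_j)+\epsilon$ and $f(x_\circ)\le1$, equation (6) gives
$$s_j-f(x_*)\le\tfrac12(\alpha/2+6\epsilon)=12\epsilon .$$
Since $\ell_j(f)\le\gamma_j+\epsilon$, equation (5) then gives
$$\alpha(1-C_j(f))\le6\epsilon+s_j(s_j-f(x_*))\le18\epsilon .$$
Thus $C_j(f)\ge1/2$. A curve learner therefore has $\mathbb EC_j(f_{\gamma_j})\ge\frac34\cdot\frac12-\frac14=\frac18$ for every $j$ and $\sigma$.

**Counting examples.** We finish with Assouad's argument. Suppose the learner uses at most $n$ examples, of which $n_{ji}$ fall on $x_{ji}$. The divergence between labels of means $\alpha$ and $-\alpha$ is $\alpha\ln\frac{1+\alpha}{1-\alpha}\le3\alpha^2$. By the chain rule and Pinsker's inequality, flipping $\sigma_{ji}$ changes the law of the learner's run by at most $(\frac32\alpha^2\,\mathbb E_\sigma n_{ji})^{1/2}$ in total variation.

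Averaging over uniform $\sigma$ and applying Jensen's inequality,
$$\frac18\le\frac1{Md'}\sum_{j,i}\mathbb E[\sigma_{ji}f_{\gamma_j}(x_{ji})]\le\Big(\frac{3\alpha^2n}{2Md'}\Big)^{1/2}.$$
Hence $n\ge Md'/(96\alpha^2)$, which is the term involving $d$.

The term $K/\epsilon^2$ is familiar from the endpoint problem [4], and we include a proof. Concentrate group $k$ on $x_k=(1,k,k^2,0,\dots,0)$. In the null instance all mean labels are $\alpha$. In alternative $k$, the mean label at $x_k$ is changed to $-\alpha$. In each of these instances a halfspace predicts every sign correctly, so the cap $\gamma=(1-\alpha)/2$ is feasible.

Success forces $f_\gamma(x_k)>0$ under the null and $f_\gamma(x_k)<0$ under alternative $k$. The two runs thus differ by at least $1/2$ in total variation. So under the null, the learner sees at least $1/(6\alpha^2)$ examples at $x_k$ in expectation. Summing over $k$ completes the proof. ∎

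### 5.2 Models and Oracle Calls

**Theorem 4.** *For every $K\ge2$ there is a binary classification data set with $K$ disjoint groups of equal size, and a finite class $H$, for which every $\epsilon$-portfolio has $\Omega(\epsilon^{-5/2}\ln(1+K\epsilon^2))$ models.*

An algorithm that outputs mixtures of oracle answers must therefore make this many calls whenever it succeeds. This holds even if it is randomized or uses negative weights.

We first construct a game in which no good strategy is even half concentrated on a small set. For a sign matrix $A$ and a distribution $q$ on its rows, let $\mathrm{val}(q)=\max_j\sum_iq_iA_{ij}$, and let $\nu=\min_q\mathrm{val}(q)$.

**Lemma 3.** *There is an absolute constant $C\ge2$ such that, for all integers $b,L\ge1$, some sign matrix with at most $C^Lb$ columns has the following property. Every $q$ that puts at least half its mass on at most $bL$ rows has $\mathrm{val}(q)\ge\nu+1/(8\sqrt b)$.*

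*Proof.* Use $r=512bL$ rows, and let $\xi$ be uniform in $\{\pm1\}^r$. Given such a $q$, split $bL$ rows carrying at least half its mass into $L$ blocks of size $b$.

For a block $I$, the sum $S=\sum_{i\in I}q_i\xi_i$ is symmetric and satisfies $\mathbb ES^4\le3(\mathbb ES^2)^2$. By the Paley–Zygmund inequality, with probability at least $3/32$,
$$S\ge\tfrac12\|q_I\|_2\ge\|q_I\|_1/(2\sqrt b).$$
The rows outside the blocks contribute a nonnegative amount with probability at least $1/2$. By independence,
$$\Pr\big[\langle q,\xi\rangle\ge1/(4\sqrt b)\big]\ge\tfrac12(3/32)^L\ge22^{-L}.$$

Let $\Xi$ be the set of sign vectors whose average entry is at most $1/(8\sqrt b)$. Hoeffding's inequality gives $\Pr[\xi\notin\Xi]\le e^{-4L}\le\frac12\,22^{-L}$. So each halfspace $\{\xi:\langle q,\xi\rangle\ge1/(4\sqrt b)\}$ contains at least a $44^{-L}$ fraction of $\Xi$.

We use the net theorem [18]. For a set system of VC dimension $v$ and $0<\tau\le1/2$, it provides $O((v/\tau)\ln(1/\tau))$ points meeting every set of measure at least $\tau$. Here $v\le r+1$ and $\tau=44^{-L}$, so at most $C^Lb$ vectors of $\Xi$ meet all these halfspaces.

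Take these vectors as the columns. Every $q$ as above has value at least $1/(4\sqrt b)$, while the uniform distribution has value at most $1/(8\sqrt b)$. ∎

*Proof of Theorem 4.* Let $K'=\lfloor K/2\rfloor$, and suppose first that $K'\ge C$. Apply Lemma 3 with
$$b=\lfloor\min\{(400\epsilon)^{-2},K'/C\}\rfloor,\qquad L=\lfloor\log_C(K'/b)\rfloor,$$
and repeat columns until there are exactly $K'$.

If the first term attains the minimum, then $b=\Theta(\epsilon^{-2})$ and $L=\Omega(\ln(1+K\epsilon^2))$. Otherwise $b=\Omega(K)$. In both cases $bL=\Omega(\epsilon^{-2}\ln(1+K\epsilon^2))$.

**The instance.** Let $M=\lfloor(96\epsilon)^{-1/2}\rfloor$, and call the multiples of $1/M$ in $[0,1/2]$ *positions*. There is one model for each position $t$ and row $i$. Put $E(t)=(6+(1-t)^2)/16$. For $j\le K'$, the model has errors
$$\ell_j=\frac{8+t+A_{ij}}{16},\qquad\ell_{K'+j}=2E(t)-\ell_j .$$
If $K$ is odd, the last group has error $E(t)$.

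All these numbers are multiples of $1/(16M^2)$ in $[0,1]$. So they can be realized by classifiers on groups of $16M^2$ distinct points each. The overall error is $E(t)$. The first $K'$ groups have error at least $7/16$, and the others have error at most $7/16$.

A mixture with row marginal $q$ therefore has overall error $\mathbb E[E(t)]$ and largest group error $(8+\mathbb Et+\mathrm{val}(q))/16$.

**Every position needs many models.** Fix a position $\tau$ and the cap $\gamma=(8+\tau+\nu)/16$. An optimal row distribution at position $\tau$ is feasible and has overall error $E(\tau)$.

Take any $\epsilon$-approximate mixture at $\gamma$, and put $u=\mathrm{val}(q)-\nu\ge0$. Then
$$\mathbb E[t-\tau]\le16\epsilon-u,\qquad\mathbb E(1-t)^2\le(1-\tau)^2+16\epsilon .$$
Now $(t-\tau)^2=(1-t)^2-(1-\tau)^2+2(1-\tau)(t-\tau)$, and $1\le2(1-\tau)\le2$. Hence
$$\mathbb E(t-\tau)^2+u\le48\epsilon .$$
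This has two consequences:

- $\Pr[t\ne\tau]\le48\epsilon M^2\le1/2$, so at least half the mass is at position $\tau$.
- $u\le48\epsilon<1/(8\sqrt b)$, so by Lemma 3 that mass involves more than $bL$ rows.

A portfolio thus contains more than $bL$ models at each of at least $M/2$ positions, which proves the bound.

If $K'<C$, take $A$ to be a single row of ones. The first consequence still forces a model at every position. This gives $\Omega(\epsilon^{-1/2})$, which is the claimed bound for bounded $K$. ∎

## 6 Conclusion

We have determined the worst-case sample complexity of the tradeoff curve up to logarithms, and its oracle complexity for mixtures up to constants. With at most $\epsilon^{-1/2}$ groups and predictors that do not see group membership, sampling every group as in [1] is essentially optimal. With more groups, the cost involving the dimension stops growing at $\tilde\Theta(d\epsilon^{-5/2})$.

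We leave open the exact logarithmic factors in the sample bound and a practical implementation of CurveSweep. Theorem 4 also leaves room for algorithms that combine oracle answers by means other than mixing.

## Appendix: Proof of Lemma 2

**(a)** The function $u\mapsto\rho(u)-\pi(x_k-u)^2+u\ln u$ is concave on $[0,\infty)$. Its second derivative is $-2\pi$ below $1$ and $1/u-2\pi$ above $1$, and its first derivative is continuous at $1$.

So $F+c(x,\cdot)$ is a concave function minus $m\sum_k\lambda_k\ln\lambda_k$. By Pinsker's inequality, it is $m$-strongly concave on $\Lambda$ with respect to $\|\cdot\|_1$. This gives (a).

**(b)** We have $U_{F'}(x)\ge U_F(x)+(F'-F)(\lambda_F(x))$. Exponentiate, integrate, and apply Jensen's inequality.

**(c)** For the lower bound, fix $\lambda$ to be a maximizer of $F$, and use $\rho\ge0$ and $\int e^{-\pi\|x-m\lambda\|_2^2}dx=1$.

For the upper bound it suffices to bound $Z(0)$. Since $\sum_km\lambda_k=m$, every $\kappa>0$ satisfies
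$$U_0(x)\le R+\kappa m+\sum_k\max_{u\ge0}\{-\kappa u-\pi(x_k-u)^2\}.$$
The inner maximum is attained at $u=(x_k-\kappa/(2\pi))_+$. Integrating on each side of $\kappa/(2\pi)$ gives
$$\ln Z(0)\le R+\kappa m+N\ln\big(1+e^{-\kappa^2/(4\pi)}/\kappa\big).$$

If $N\le m$, take $\kappa=N/m$ to get $\ln Z(0)\le R(2+\ln(1+m))$.

If $N>m$, take $\kappa=2L$, where $L=\ln(eN/m)$. Then $\kappa^2/(4\pi)\ge L^2/4\ge L-1$, so the last term is at most $m/\kappa\le R$. In this case $\ln Z(0)\le4R$.

**(d)** If $N>m$, apply (b) with $F'=0$ and use the bounds just proved:
$$\mathbb EF(W_F)\ge\ln Z(F)-\ln Z(0)\ge\max F-4R .$$

Now let $N\le m$, so that $R=N$. The function $U_F$ is concave because $c$ is jointly concave. Let $x^*$ maximize it, with value $U^*\ge\max F$. Exponentiating and integrating the inequality $U_F((x+x^*)/2)\ge(U_F(x)+U^*)/2$ gives
$$\mathbb Ee^{(U^*-U_F(X))/2}\le2^N .$$
By Jensen's inequality, $\mathbb EU_F(X)\ge\max F-2R$. Since $F(W_F)\ge U_F(X)-R$, the claim follows.

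**(e)** We may assume $\|a\|_\infty=1$. Let $Y=\langle a,W_F\rangle$. For $s\ge\min_ka_k$, define
$$V(s)=\frac1{Z(F)}\int\exp\Big(\max_{\lambda\in\Lambda:\ \langle a,\lambda\rangle\le s}\{F(\lambda)+c(x,\lambda)\}\Big)dx .$$
The exponent is jointly concave in $(s,x)$. Prékopa's theorem [19] states that marginals of log-concave functions are log-concave, so $\ln V$ is concave.

Also $V(s)\ge\Pr[Y\le s]$. The distribution function of $Y$, evaluated at $Y$, stochastically dominates a uniform variable on $[0,1]$. Therefore
$$\ln V(\mathbb EY)\ge\mathbb E\ln V(Y)\ge\int_0^1\ln u\,du=-1 .$$

On the other hand, suppose $\langle a,\lambda_F(x)\rangle>\mathbb EY+3\delta$. Then every $\lambda$ allowed in $V(\mathbb EY)$ has $\|\lambda-\lambda_F(x)\|_1>3\delta$. By (a), the exponent at this $x$ is at most $U_F(x)-9/2$. Hence
$$e^{-1}\le V(\mathbb EY)\le\Pr[Y\le\mathbb EY+3\delta]+e^{-9/2}.$$
Since $e^{-1}-e^{-9/2}>1/3$, this proves (e). ∎
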